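\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Definition}[Theorem]{{\bf Definition}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\numberwithin{equation}{section}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fu}{\mathfrak{u}}

\begin{document}

\title[Jacobi methods under parallel and convex strategies]{On the convergence of Jacobi methods under parallel and convex pivot strategies}
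\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cyclic Jacobi method for Hermitian matrices of order $n\geq4$ in the setting of Forsythe and Henrici: any rotation that annihilates the pivot element is allowed, provided that the cosines stay above some $\nu>0$. In this setting we determine all convergent strategies with at most $n$ parallel steps per sweep. None has $n-1$ steps, and the only one with $n$ steps is the modulus strategy, up to relabeling and shift. Each of the others admits a nonconvergent run whose angles are at most $\pi/4$ and whose nontrivial rotations act on zero pivot submatrices. We also prove that one sweep of any convex ordering, that is, of any primitive sorting network, multiplies the squared off-norm by at most $1-\nu^{n^2}/(2n^4)$. For $\nu\leq0.65$, these are exactly the orderings all of whose shifts contract in one sweep. Under analogous angle conditions, convergence for convex orderings extends to block methods and to the Jacobi method on every real semisimple Lie algebra. Finally, for every strategy that is convergent in the above sense, we bound the number of sweeps of the Cholesky-Jacobi method for the positive definite generalized eigenvalue problem.
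\end{abstract}

\maketitle

\section{Introduction}

The Jacobi method diagonalizes a Hermitian matrix $A$ of order $n$ by the iteration
\begin{equation}\label{jac}
A^{(k+1)}=U_k^*A^{(k)}U_k,\quad k\geq0,\qquad A^{(0)}=A.
\end{equation}
The plane rotation $U_k$ agrees with the identity outside the rows and columns $i_k$, $j_k$, where it has the pivot submatrix
\begin{equation}\label{rot}
\hat U_k=\begin{bmatrix}\cos\phi_k&-e^{\imath\alpha_k}\sin\phi_k\\ e^{-\imath\alpha_k}\sin\phi_k&\cos\phi_k\end{bmatrix},\qquad |\phi_k|\leq\frac\pi2 .
\end{equation}
It is chosen so that $a^{(k+1)}_{i_kj_k}=0$. Progress is measured by the off-norm
\[
S(X)=\|\off(X)\|_F,\qquad \off(X)=X-\diag(X).
\]
In a cyclic method the pivot pairs run periodically through an ordering $\cO$ of all $N=n(n-1)/2$ pairs of indices. One period is a sweep.

Forsythe and Henrici~\cite{FH} proved that the row-cyclic and column-cyclic methods converge whenever $\inf_k\cos\phi_k>0$. We call an ordering with this property \emph{FH-convergent}. The property has been extended to the weak wavefront orderings~\cite{SS} and, by Hari and Begovi\'c Kova\v{c}, to the generalized serial orderings for real, complex and block methods~\cite{HB17,HB,BH24}. It is equivalent to a norm bound for products of Jacobi operators (Proposition~\ref{prop:FH}). Such a bound is what the convergence proofs for inexact and nonunitary Jacobi-type processes use~\cite{HB}.

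Much of the interest in orderings comes from parallel computation, since disjoint pairs can be processed at the same time. For even $n$ a sweep can be done in $n-1$ parallel steps, and many such orderings have been designed~\cite{BL,Nov}. The modulus ordering~\cite{Sam,LP1} takes $n$ steps, and it is one of very few parallel orderings with a convergence proof (see the discussion in~\cite{Nov}). Luk and Park~\cite{LP2} gave a nonconvergence example for the Brent--Luk ordering with even $n$. This leaves two questions. Does some ordering with $n-1$ steps satisfy the Forsythe--Henrici theorem? Which orderings with $n$ steps do?

In this paper we answer both. For $n\geq4$,
\begin{center}
\emph{the modulus ordering is the only FH-convergent ordering\\ with at most $n$ parallel steps,}
\end{center}
up to relabeling and shift (Theorem~\ref{tm:par}). The negative half of this statement uses the freedom, present in the Forsythe--Henrici setting, to rotate when the pivot submatrix is scalar. It makes no claim about the exact method that always skips a zero pivot element.

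The positive half is an instance of a general result. We call an ordering \emph{convex} if it can be carried out on a list of the indices by always exchanging two neighbours. We prove that one sweep of any shift of a convex ordering gives
\[
S^2(A')\leq\Big(1-\frac{\nu^{n^2}}{2n^4}\Big)S^2(A),\qquad\text{if }\cos\phi_k\geq\nu>0 .
\]
For $\nu\leq0.65$ no other ordering contracts in one sweep for all of its shifts (Theorem~\ref{tm:char}). For large $n$, almost all weak equivalence classes of convex orderings lie outside the generalized serial class.

The proof does not use induction on $n$. It follows a triangular part of the iteration matrix through the sweep, much as in the Kogbetliantz method for triangular matrices~\cite{HV}, and it factors the accumulated rotation. For this reason it carries over to every real semisimple Lie algebra. In that setting, global convergence of the greedy Jacobi method is known for compact algebras~\cite{Wil}, and local quadratic convergence is known for cyclic methods~\cite{KHH,Kl}. We obtain global convergence of the cyclic method under every convex ordering, subject to the analogue of the Forsythe--Henrici condition. We know of no earlier global result for cyclic methods in this generality.

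The paper has six sections. Section~\ref{sec:def} introduces Jacobi operators and convex orderings. Section~\ref{sec:convex} proves the contraction estimate and its converse. Section~\ref{sec:par} classifies the parallel strategies, and Section~\ref{sec:lie} treats block methods and Lie algebras. Section~\ref{sec:pgep} adds a rate to the convergence theorem of~\cite{HB} for the Cholesky-Jacobi method.

\section{Jacobi operators and convex orderings}\label{sec:def}

Throughout, $n\geq4$, and $ij$ denotes the unordered pair $\{i,j\}$. An \emph{ordering} lists each pair once. A \emph{shift} moves an initial segment of an ordering to its end. An \emph{admissible transposition} interchanges two adjacent disjoint pairs. Orderings connected by shifts and admissible transpositions are \emph{weakly equivalent}. An ordering induces an ordering on each subset of the indices, by deleting the other pairs. A \emph{quadruple} is a set of four indices.

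\begin{Definition}
A \emph{$\nu$-run} under $\cO$ is a sequence~\eqref{jac} of Hermitian matrices whose pivot pairs follow $\cO$ periodically, with $a^{(k+1)}_{i_kj_k}=0$ and $\cos\phi_k\geq\nu$ for all $k$. The ordering $\cO$ is \emph{FH-convergent} if $S(A^{(k)})\to0$ for every $\nu>0$ and every $\nu$-run under $\cO$.
\end{Definition}

The usual choice $|\phi_k|\leq\pi/4$ gives a $\nu$-run with $\nu=1/\sqrt2$. Comparing the diagonal elements in $\hat A^{(k)}\hat U_k=\hat U_k\hat A^{(k+1)}$ shows that in any $\nu$-run
\begin{equation}\label{diagchange}
|a^{(k+1)}_{rr}-a^{(k)}_{rr}|\leq|a^{(k)}_{i_kj_k}|\,|\tan\phi_k|\leq S(A^{(k)})/\nu,\qquad 1\leq r\leq n.
\end{equation}
So if the off-norm decreases geometrically, then $A^{(k)}$ converges to a diagonal matrix.

\subsection{Jacobi annihilators and operators}

We use the operators of~\cite{HZ,HB}, but let them act on matrices rather than on vectors. Give the space of complex matrices with zero diagonal the Frobenius norm, and write $\|\cdot\|_2$ for the operator norm. The \emph{Jacobi annihilator} of a rotation $U$ in the plane $ij$ is
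\[
\cR(U)X=U^*\big(X-x_{ij}e_ie_j^T-x_{ji}e_je_i^T\big)U.
\]
It commutes with $X\mapsto X^*$, and
\begin{equation}\label{energy}
\|\cR(U)X\|_F^2=\|X\|_F^2-|x_{ij}|^2-|x_{ji}|^2 .
\end{equation}
For any matrix $M$, one obtains $\cR(U)\off(M)$ from $U^*MU$ by setting the diagonal and the two pivot elements to zero. In particular, $\off(A^{(k+1)})=\cR(U_k)\off(A^{(k)})$ in a run. The class $\mathbf J^\nu_\cO$ of \emph{Jacobi operators} consists of all products
\[
\cJ=\cR(U_{N-1})\cdots\cR(U_1)\cR(U_0),
\]
where $U_k$ is any rotation in the plane of the $k$th pair of $\cO$ with $\cos\phi_k\geq\nu$.

\begin{Proposition}\label{prop:FH}
The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\cO$ is FH-convergent.
\item[(ii)] For each $\nu\in(0,1]$ there are $d\geq1$ and $\mu<1$ such that $\|\cJ_d\cdots\cJ_1\|_2\leq\mu$ for all $\cJ_1,\ldots,\cJ_d\in\mathbf J^\nu_\cO$.
\item[(iii)] $S(A^{(k)})\to0$ for every process~\eqref{jac} under $\cO$ in which $\inf_k\cos\phi_k>0$ and $a^{(k+1)}_{i_kj_k}\to0$.
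\end{itemize}
\end{Proposition}

\begin{proof}
In (iii) we have $\off(A^{(k+1)})=\cR(U_k)\off(A^{(k)})+o(1)$. If (ii) holds, then $S(A^{(k+dN)})\leq\mu S(A^{(k)})+o(1)$ for the multiples $k$ of $N$, and (iii) follows. Clearly (iii) implies (i).

Suppose that (ii) fails for some $\nu$. The admissible rotations form a compact set, so for each $d$ some product of $d$ operators preserves the norm of some unit matrix. A diagonal argument gives $X_0\neq0$ and an infinite sequence of admissible rotations such that all $X_{k+1}=\cR(U_k)X_k$ have the same norm. By~\eqref{energy} all pivot elements vanish. Hence $X_k+X_k^*$ and $\imath(X_k-X_k^*)$ are $\nu$-runs with constant off-norms, at least one of which is positive. So (i) fails.
\end{proof}

In this terminology, \cite[Theorem~3.6]{HB} says that the generalized serial orderings are FH-convergent.

\subsection{Convex orderings}

\begin{Definition}
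Arrange the indices in a list $\ell_0$, and let $\ell_{k+1}$ be obtained from $\ell_k$ by exchanging $i_k$ and $j_k$. The ordering $\cO$ is \emph{convex} if $\ell_0$ can be chosen so that $i_k$ and $j_k$ are neighbours in $\ell_k$ for all $0\leq k<N$.
\end{Definition}

Each pair is then inverted exactly once, so $\ell_N$ is the reverse of $\ell_0$. These orderings are well known in combinatorics as primitive sorting networks~\cite{Knu}, simple allowable sequences~\cite{GP}, and reflection or convex orders~\cite{Dy,Pap}. The next lemma collects standard facts, which we prove for completeness.

Among the pairs $ab$, $ac$, $bc$ exactly one lies between the other two in $\cO$. If it is $ac$, we call $b$ the \emph{middle index} of $\{a,b,c\}$.

\begin{Lemma}\label{lem:convex}
\leavevmode
\begin{itemize}
\item[(i)] $\cO$ is convex with initial list $\ell_0$ if and only if the middle index of each triple stands between the other two indices in $\ell_0$.
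\item[(ii)] Convexity is preserved by relabeling, reversal, admissible transpositions, shifts, and passage to induced orderings.
\item[(iii)] If the ordering induced on each quadruple is convex, then $\cO$ is convex.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $\cO$ be convex and let $b$ stand between $a$ and $c$ in $\ell_0$, hence also in $\ell_N$. Then $ac$ can be neither the first nor the last of the three exchanges.

For the converse take $\ell_0=(1,\ldots,n)$, and suppose that the first $k$ exchanges were between neighbours. The inversions of $\ell_k$ are then the pairs already used. Let $ij$, $i<j$, be the next pair, and suppose that $r$ stands between $i$ and $j$ in $\ell_k$. If $r<i$, the three pairs occur in the order $ri,ij,rj$. If $r>j$, they occur in the order $jr,ij,ir$. If $i<r<j$, then $ij$ comes first. Each case contradicts the hypothesis.

(ii) The pair $i_0j_0$ consists of neighbours in $\ell_N$, so the shift by one is convex with initial list $\ell_1$. The other assertions follow from (i).

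(iii) By (i), each quadruple has a list that reproduces the middle indices. Choose $p\neq q$ so that as many $z$ as possible are the middle index of $\{p,z,q\}$. We claim that $p$ is never a middle index.

Suppose that it is the middle index of $\{x,p,y\}$. The list of a quadruple containing $p,q,x,y$ shows that $p$ stands between $q$ and one of $x,y$, say $x$. If $z$ is the middle index of $\{p,z,q\}$, then the list of $\{x,p,z,q\}$ is $(x,p,z,q)$ or its reverse. So all these $z$, and also $p$, lie between $x$ and $q$. This contradicts the choice of $p,q$.

Now put $p$ first, and put $x$ before $y$ when $x$ is the middle index of $\{p,x,y\}$. On each quadruple containing $p$ this is the order of the list that starts with $p$. Hence it is a linear order and it reproduces all middle indices.
\end{proof}

Convex orderings are plentiful. Take $n$ points in the plane, no three collinear, and project them onto a line that makes half a turn. Two neighbouring projections are exchanged when their chord is perpendicular to the line. Thus sorting the chords by direction, with ties broken arbitrarily, gives a convex ordering.

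The \emph{modulus ordering} has the steps
\begin{equation}\label{modulus}
\{ij\ |\ i+j\equiv t \pmod n\},\qquad t=0,1,\ldots,n-1.
\end{equation}
It arises in this way from the points $e^{2\pi\imath j/n}$, whose chord $ij$ has the direction $\pi(i+j)/n+\pi/2$. Hence it is convex.

The convex orderings form $2^{\Theta(n^2)}$ weak equivalence classes~\cite{Knu}. At most $2^nn!$ of these classes are generalized serial. Indeed, up to weak equivalence, relabeling and reversal, a generalized serial ordering takes the columns $\{1j,\ldots,(j-1)j\}$ for $j=2,\ldots,n$ in succession, each in some order. If such an ordering is convex, then each $j$ stands at one end of the initial list of $\{1,\ldots,j\}$, and these $n-1$ binary choices determine the ordering. On the other hand, the generalized serial ordering $12,13,23,24,14,34$ is not convex. So neither class contains the other.

\section{Convergence of the complex Jacobi method for convex strategies}\label{sec:convex}

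Let $\cO$ be convex, and relabel the indices so that $\ell_0=(1,\ldots,n)$. Write $i_k<j_k$. Then $i_k$ immediately precedes $j_k$ in $\ell_k$. A matrix $M$ is \emph{$k$-triangular} if $m_{rs}=0$ whenever $s$ precedes $r$ in $\ell_k$. Thus $0$-triangular means upper triangular, and $N$-triangular means lower triangular.

For rotations with $\cos\phi_k\geq\nu>0$ put
\[
W_k=U_0U_1\cdots U_{k-1},\qquad W_0=I,\qquad W=W_N.
\]
Let $W_{[r]}$ be the principal submatrix of $W$ on the indices $r+1,\ldots,n$, and let
\[
\sigma=\min_{1\leq r<n}\sigma_{\min}(W_{[r]}).
\]
The following lemma is an explicit form of the multiplication rule for Bruhat cells.

\begin{Lemma}\label{lem:RL}
We have $W=RL$, where $R$ is unit upper triangular and $L$ is lower triangular. Moreover,
\[
\det W_{[r]}=\prod_{k:\ i_k\leq r<j_k}\cos\phi_k,\qquad \sigma\geq\nu^{n^2/4}.
\]
\end{Lemma}

\begin{proof}
We show by induction that $W_k=R_kL_k$, with $R_k$ unit upper triangular and $L_k$ nonsingular and $k$-triangular. Start with $R_0=L_0=I$. Let $i=i_k$, $j=j_k$, and let $l_1,\ldots,l_n$ be the diagonal elements of $L_k$.

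In the order $\ell_k$ the matrix $L_kU_k$ is block triangular, with one diagonal block of order two. That block is $\hat L_k\hat U_k$. Its determinant is $l_il_j$, and its element at position $(j,j)$ is $l_j\cos\phi_k\neq0$. Subtract a multiple of row $j$ from row $i$ to annihilate position $(i,j)$. The result $L_{k+1}$ is $(k+1)$-triangular, and $l_i$, $l_j$ are replaced by $l_i/\cos\phi_k$, $l_j\cos\phi_k$. Since $i<j$, the row operation is unit upper triangular, and its inverse can be absorbed into $R_{k+1}$.

For $k=N$ we get $W=RL$, so $\det W_{[r]}=l_{r+1}\cdots l_n$. This product changes in step $k$ only if $i_k\leq r<j_k$, and then by the factor $\cos\phi_k$. All singular values of $W_{[r]}$ are at most $1$. Therefore $\sigma_{\min}(W_{[r]})\geq\det W_{[r]}\geq\nu^{r(n-r)}$.
\end{proof}

\begin{Theorem}\label{tm:op}
Let $\cO$ be convex, $\nu\in(0,1]$ and $\cJ\in\mathbf J_\cO^\nu$. Then
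\[
\|\cJ\|_2^2\leq1-\frac{\sigma^4}{2n^4}\leq1-\frac{\nu^{n^2}}{2n^4}.
\]
\end{Theorem}

\begin{proof}
Let $X_0=X$ and $X_{k+1}=\cR(U_k)X_k$. Denote the elements of $X_k$ at positions $(i_k,j_k)$ and $(j_k,i_k)$ by $p_k$ and $q_k$. Let $T_k$ be the $k$-triangular part of $X_k$.

Merge the neighbours $i_k,j_k$ of $\ell_k$ into one block. In this block structure, $U_k$ is block diagonal, $T_k-p_ke_{i_k}e_{j_k}^T$ is strictly block upper triangular, and $X_k-T_k-q_ke_{j_k}e_{i_k}^T$ is strictly block lower triangular. The list $\ell_{k+1}$ gives the same block structure. Hence
\begin{equation}\label{Tk}
T_{k+1}=U_k^*\big(T_k-p_ke_{i_k}e_{j_k}^T\big)U_k .
\end{equation}
Multiply~\eqref{Tk} by $W_{k+1}$ on the left and by $W_{k+1}^*$ on the right, and sum over $k$. This gives
\[
E:=T_0-WT_NW^{-1}=\sum_{k=0}^{N-1}p_kW_ke_{i_k}e_{j_k}^TW_k^*,\qquad \|E\|_F^2\leq N\sum_k|p_k|^2 .
\]
By Lemma~\ref{lem:RL},
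\[
R^{-1}ER=R^{-1}T_0R-LT_NL^{-1}.
\]
The first term on the right is strictly upper triangular and the second is strictly lower triangular. So $R^{-1}T_0R$ is the strictly upper triangular part of $R^{-1}ER$. With $\Pi_r=R\diag(I_r,0)R^{-1}$ and $\Pi_0=0$, this reads
\begin{equation}\label{T0}
T_0=\sum_{r=1}^{n-1}(\Pi_r-\Pi_{r-1})E(I-\Pi_r).
\end{equation}

The kernel of the projector $I-\Pi_r$ is spanned by $e_1,\ldots,e_r$. Its range is spanned by the last $n-r$ columns of $R$, or equivalently of $W$. If $V$ is the matrix of these columns of $W$, then
\[
I-\Pi_r=\begin{bmatrix}0&VW_{[r]}^{-1}\end{bmatrix}=\begin{bmatrix}0&Y\\0&I\end{bmatrix},\qquad \Pi_r=\begin{bmatrix}I&-Y\\0&0\end{bmatrix}
\]
for some $Y$. Both projectors have the norm $(1+\|Y\|_2^2)^{1/2}=\|W_{[r]}^{-1}\|_2\leq1/\sigma$. Thus~\eqref{T0} yields
\[
\|T_0\|_F^2\leq4(n-1)^2\sigma^{-4}\|E\|_F^2\leq2n^4\sigma^{-4}\sum_k|p_k|^2 .
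\]
The same estimate for $X^*$ bounds the lower triangular part of $X$ in terms of the $q_k$. Adding the two estimates and using~\eqref{energy}, we obtain
\[
\|X\|_F^2\leq2n^4\sigma^{-4}\big(\|X\|_F^2-\|\cJ X\|_F^2\big).\qedhere
\]
\end{proof}

The first bound in Theorem~\ref{tm:op} shows that the reduction in a sweep can be exponentially small only if some $W_{[r]}$ is exponentially close to singular. Since shifts of convex orderings are convex, the theorem and~\eqref{diagchange} give the following result.

\begin{Corollary}\label{cor:convex}
Every convex ordering is FH-convergent. In each $\nu$-run under such an ordering, with $\nu>0$,
\[
S^2(A^{(k+N)})\leq\Big(1-\frac{\nu^{n^2}}{2n^4}\Big)S^2(A^{(k)}),\qquad k\geq0,
\]
and $A^{(k)}$ converges to a diagonal matrix.
\end{Corollary}

\subsection{Characterization of convex strategies}

The six pairs of a quadruple form three \emph{matchings}, each consisting of two disjoint pairs. Read the induced ordering cyclically. A matching is \emph{adjacent} if its two pairs are neighbours in this cycle. The quadruple is \emph{parallel} if all three matchings are adjacent, as in $12,34,13,24,14,23$.

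The obstruction in the next lemma is known for matrices of order four (cf.~\cite{Han,LP2}).

\begin{Lemma}\label{lem:stall}
If $\cO$ has a parallel quadruple, then there is a run under $\cO$ of real symmetric matrices with $\phi_k\in\{0,\pm\pi/4\}$ and $S(A^{(k)})=2$ for all $k$.
\end{Lemma}

\begin{proof}
Let $M_1,M_2,M_3$ be the matchings of the quadruple $Q$ in their cyclic order, with subscripts taken modulo $3$. A symmetric matrix has \emph{type $r$} if it has elements $\pm1$ at the positions of $M_r$ and zeros elsewhere.

Suppose that the matrix has type $r+1$ when the first pair of $M_r$ is reached. List $Q$ so that $M_r$ consists of the first two and the last two indices, and the submatrix on $Q$ is
\[
\begin{bmatrix}0&D\\D&0\end{bmatrix},\qquad D=\diag(\pm1,\pm1).
\]
For the two pairs of $M_r$ use the real rotation $\hat U$ through $\pi/4$ and the rotation $\hat V=D\hat U^TD$ through $\pm\pi/4$. The diagonal blocks stay zero, and $D$ becomes $\hat U^TD\hat V=(\hat U^T)^2D$. So the new matrix has type $r+2$, and the construction can be repeated. For all pairs not contained in $Q$ use the identity; their pivot elements are zero.

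This gives a run under a shift of $\cO$. Dropping an initial segment gives a run under $\cO$.
\end{proof}

\begin{Lemma}\label{lem:four}
If a quadruple is not parallel, then, after relabeling, some shift of its induced ordering is $12,13,23$ followed by $14,24,34$ in some order.
\end{Lemma}

\begin{proof}
Replace each pair by a letter $a$, $b$ or $c$ naming its matching, and let the two letters $a$ be nonadjacent. Either some $a$ has two different neighbours, or the cyclic word is $babcac$. In both cases three consecutive letters are distinct. The corresponding three pairs form a triangle or share an index. Their complements, which are the other three consecutive pairs, then share an index or form a triangle, respectively. Label the triangle so that it reads $12,13,23$.
\end{proof}

\begin{Theorem}\label{tm:char}
Let $0<\nu\leq0.65$. An ordering $\cO$ is convex if and only if $\|\cJ\|_2<1$ for every shift $\cO'$ of $\cO$ and every $\cJ\in\mathbf J^\nu_{\cO'}$.
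\end{Theorem}

\begin{proof}
One direction is Theorem~\ref{tm:op} together with Lemma~\ref{lem:convex}(ii). Suppose that $\cO$ is not convex. By Lemma~\ref{lem:convex}(iii), the ordering induced on some quadruple is not convex. If that quadruple is parallel, Lemma~\ref{lem:stall} gives an operator of norm $1$.

Otherwise apply Lemma~\ref{lem:four}. The orderings
\[
12,13,23,14,24,34\qquad\text{and}\qquad 12,13,23,34,24,14
\]
are convex, with initial lists $(1,2,3,4)$ and $(4,1,2,3)$. So $24$ is the first or the last of the three final pairs. Hence some shift of $\cO$ induces
\begin{equation}\label{bad}
\{14,34\},12,13,23,24\qquad\text{or}\qquad 24,12,13,23,\{14,34\},
\end{equation}
where the pairs in braces come in either order.

Let $\theta\in(0,\pi/2)$ solve $\cos^2\theta=\sin^3\theta$. Then $\cos\theta=0.655\ldots>\nu$. Use real rotations through $\theta$ for the pairs $12,13,23$, and the identity for all other pairs. The product $V$ of the three rotations has
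\[
v_{22}=\cos^2\theta-\sin^3\theta=0.
\]
Take $X=ue_4^T+e_4u^T$ with $u$ in the span of $e_1,e_2,e_3$. The three rotations meet zero pivot elements and replace $u$ by $V^Tu$. In the first case of~\eqref{bad} choose $u=e_2$, and in the second choose $u=Ve_2$. Then all pivot elements of the sweep vanish, so $\|\cJ X\|_F=\|X\|_F$.
\end{proof}

\section{Parallel pivot strategies}\label{sec:par}

An ordering has \emph{$p$ parallel steps} if it is the concatenation of $p$ segments, each consisting of mutually disjoint pairs. Necessarily $p\geq n-1$, and $p\geq n$ for odd $n$.

\begin{Theorem}\label{tm:par}
Let $n\geq4$ and let $\cO$ have $p\leq n$ parallel steps. The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\cO$ is FH-convergent.
\item[(ii)] $\cO$ has no parallel quadruple.
\item[(iii)] $p=n$ and, after relabeling the indices and shifting the steps cyclically, the steps of $\cO$ are those of the modulus ordering~\eqref{modulus}.
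\end{itemize}
If these conditions fail, there is a run of real symmetric matrices with $|\phi_k|\leq\pi/4$ and constant positive off-norm. If $p=n-1$, then $\cO$ has at least $\frac14\binom n3$ parallel quadruples.
\end{Theorem}

The proof is a double count. Place the pairs on a circle in the order $\cO$. For a triple $\Delta=\{v,a,b\}$, the pairs $va,vb,ab$ cut the circle into three open arcs. We say that the arc with endpoints $va$ and $vb$ \emph{belongs to $v$}. For $x\notin\Delta$, the pair $vx$ is \emph{counted by $\Delta$} if it lies on the arc belonging to $v$. Equivalently,
\begin{equation}\label{sep}
\text{$vx$ and $ab$ separate $va$ from $vb$ on the circle.}
\end{equation}
Let $\kappa(\Delta)$ be the number of pairs counted by $\Delta$, taken over all three choices of $v$.

\begin{Lemma}\label{lem:count}
If an ordering has exactly $h$ parallel quadruples, then
\[
\sum_\Delta\kappa(\Delta)\geq(n-3)\binom n3-4h .
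\]
\end{Lemma}

\begin{proof}
Assign each incidence ``$vx$ is counted by $\Delta$'' to the quadruple $\Delta\cup\{x\}$. Since $4\binom n4=(n-3)\binom n3$, it is enough to show that a quadruple that is not parallel receives at least four incidences.

Fix a matching $\{vx,ab\}$ of the quadruple. The other four pairs form the closed chain
\[
va,\ vb,\ xb,\ xa,\ va .
\]
By~\eqref{sep}, a link of this chain is separated by $vx$ and $ab$ exactly when the corresponding incidence occurs. The four links correspond to the counting of $vx$ by $\{v,a,b\}$, of $ba$ by $\{b,v,x\}$, of $xv$ by $\{x,a,b\}$, and of $ab$ by $\{a,v,x\}$. Different matchings give different incidences.

The chain is closed, so the number of separated links is even. It is zero only if all four pairs lie on the same side, that is, only if the matching is adjacent. Thus two nonadjacent matchings give at least four incidences.

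If $\{vx,ab\}$ is the only nonadjacent matching, then each of $\{va,xb\}$ and $\{vb,xa\}$ lies on one side of it, and the two sides are different. In that case all four links are separated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:par}]
The modulus ordering is convex, whatever the order within its steps. So (iii) implies (i) by Corollary~\ref{cor:convex}. Lemma~\ref{lem:stall} shows that (i) implies (ii), and it supplies the nonconvergent run.

Let $c(ij)\in\mathbb Z_p$ be the step containing $ij$. The three pairs of a triple $\Delta$ lie in different steps, and they cut the remaining $p-3$ steps into three arcs. The pairs counted on the arc belonging to $v$ all contain $v$, as do the endpoints of that arc. So they lie in distinct steps strictly inside the corresponding arc of $\mathbb Z_p$. Hence $\kappa(\Delta)\leq p-3$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{h}
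4h\geq(n-p)\binom n3 .
\end{equation}
This proves the last assertion.

It remains to show that (ii) implies (iii). If $h=0$, then $p=n$ by~\eqref{h}, and $\kappa(\Delta)=n-3$ for every $\Delta$. Therefore $v$ occurs in every step of every arc belonging to $v$.

Each index $v$ is absent from exactly one step, which we denote by $c(vv)$. Then $x\mapsto c(vx)$ is a bijection from the indices onto $\mathbb Z_n$, and for distinct $v,a,b$,
\begin{equation}\label{idle}
\text{$c(vv)$ and $c(ab)$ lie on the same arc of $\mathbb Z_n\setminus\{c(va),c(vb)\}$.}
\end{equation}
Call one of the indices $0$, and shift the steps so that $c(00)=0$. Relabel the indices by $0,\ldots,n-1$ so that $c(0a)=a$.

Let $0<a<b$. By~\eqref{idle} with $v=0$, the steps $a$, $b$, $c(ab)$ occur in this cyclic order. Now apply~\eqref{idle} to the same triple with $v=a$ and with $v=b$. We obtain the cyclic orders
\[
a,\ c(aa),\ c(ab)\qquad\text{and}\qquad b,\ c(ab),\ c(bb).
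\]
Thus, starting from step $a$, the index $a\geq1$ first meets $0$, then meets $1,\ldots,a-1$ in some order, then is absent, and then meets the larger indices. Consequently, in $\mathbb Z_n$,
\[
c(aa)=2a,\qquad c(ab)=a+\pi_a(b)\quad(0<b<a),
\]
where $\pi_a$ is a permutation of $\{1,\ldots,a-1\}$.

We prove by induction on $a$ that $\pi_a$ is the identity. Assume that $c(a'b)=a'+b$ for all $a',b<a$. If $\pi_a(b)<b$ for some $b$, then $a'=a+\pi_a(b)-b$ satisfies $0<a'<a$ and $c(a'b)=c(ab)$. This contradicts the injectivity of $x\mapsto c(xb)$. So $\pi_a(b)\geq b$ for all $b$, which forces $\pi_a(b)=b$. Hence $c(ab)=a+b$ for all $a,b$, and this is (iii).
\end{proof}

For even $n$, the theorem applies to the orderings of~\cite{BL,Nov} and to every other ordering with $n-1$ steps. For each of them, the operator bound in Proposition~\ref{prop:FH}(ii) fails for all $d$, already at $\nu=1/\sqrt2$. For odd $n$, it shows that the modulus ordering is the only FH-convergent ordering with the least possible number of steps.

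The nontrivial rotations in Lemma~\ref{lem:stall} act on zero pivot submatrices. They are what the standard formulas return if the angle is computed from an arbitrarily small nonzero pivot element of suitable sign. So Theorem~\ref{tm:par} rules out a convergence theorem that tolerates such errors, as in Proposition~\ref{prop:FH}(iii). It does not rule out convergence of the exact method with $|\phi_k|\leq\pi/4$ that always skips zero pivot elements. For real matrices of order four, that method converges under every cyclic strategy~\cite{BH18}.

\section{Block methods and Jacobi methods on Lie algebras}\label{sec:lie}

Let $G$ be a closed connected group of complex matrices that is invariant under conjugate transposition. Let $\fg$ be its real Lie algebra, $K$ the group of unitary matrices in $G$, and $\fp$ the space of Hermitian matrices in $\fg$. Every real semisimple Lie algebra, with its Cartan decomposition, has such a realization. We use the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$.

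Fix a subspace $\fa\subseteq\fp$ of commuting matrices. The operators $\ad Z$, $Z\in\fa$, are self-adjoint and commute. Their joint eigenspaces give an orthogonal decomposition
\[
\fg=\fg_0\oplus\bigoplus_{\beta}\fg_\beta,\qquad \fg_\beta^*=\fg_{-\beta},
\]
where the \emph{roots} $\beta$ are nonzero linear forms on $\fa$. Their kernels are the \emph{walls}, and the components of the complement of the walls in $\fa$ are the \emph{chambers}. In this section $N$ is the number of walls.

Walls play the role of pivot pairs. For $A\in\fp$ let $S(A)$ be the distance from $A$ to $\fg_0$. The \emph{pivot component} $A_H$ is the component of $A$ in the sum of the $\fg_\beta$ with $\ker\beta=H$. A \emph{rotation in the wall $H$} is a matrix $U\in K$ that commutes with every element of $H$. A \emph{Jacobi step} replaces $A$ by $A'=U^*AU$, where $U$ is such a rotation and $A'_H=0$.

\begin{Definition}
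An ordering $H_0,\ldots,H_{N-1}$ of the walls is \emph{convex} if there are chambers $C_0,\ldots,C_N$ such that $H_k$ is the only wall separating $C_k$ from $C_{k+1}$.
\end{Definition}

Then $C_N=-C_0$. Convex orderings always exist: list the walls crossed by a generic segment from a chamber to its negative.

Let $G_0$ be the centralizer of $\fa$ in $G$. Choose a side of $H$, and let $\fu$ be the sum of the $\fg_\beta$ for which $\ker\beta=H$ and $\beta$ is positive on that side. A rotation in $H$ is \emph{regular} if
\begin{equation}\label{regular}
U\in\exp(\fu)\,G_0\exp(\fu^*).
\end{equation}
Since $U=(U^*)^{-1}$, the choice of side does not matter. For a plane rotation, \eqref{regular} means that $\cos\phi\neq0$.

\begin{Theorem}\label{tm:lie}
Let $H_0,\ldots,H_{N-1}$ be a convex ordering, and let $\mathcal U_k$ be a compact set of regular rotations in $H_k$. There is a constant $\mu<1$ such that
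\[
S(A')\leq\mu S(A)
\]
whenever $A'$ is obtained from $A\in\fp$ by one sweep of Jacobi steps with $U_k\in\mathcal U_k$.
\end{Theorem}

\begin{proof}
Let $\fn_k$ be the sum of the $\fg_\beta$ with $\beta>0$ on $C_k$. It is a Lie algebra of nilpotent matrices, so $\cN_k=\exp\fn_k$ is a group, and it is normalized by $G_0$. Also $\fn_0\cap\fn_N=\{0\}$. Write
\[
\fn_k=\fu_k\oplus\fm_k,\qquad \fn_{k+1}=\fu_k^*\oplus\fm_k,
\]
where $\fu_k$ collects the roots with kernel $H_k$. The wall $H_k$ does not separate $C_0$ from $C_k$, so $\fu_k\subseteq\fn_0$.

Let $Z_k$ be the point where a segment from $C_k$ to $C_{k+1}$ meets $H_k$. The spaces $\fm_k$, $\fm_k^*$ and $\fg_0\oplus\fu_k\oplus\fu_k^*$ are the positive, negative and zero spectral subspaces of $\ad Z_k$. Hence they are invariant under conjugation by $U_k$. Moreover, $\fm_k$ is an ideal in both $\fn_k$ and $\fn_{k+1}$, so
\[
\cN_k=\exp(\fu_k)\exp(\fm_k),\qquad \cN_{k+1}=\exp(\fu_k^*)\exp(\fm_k).
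\]

We claim that $W_k=U_0\cdots U_{k-1}\in\cN_0G_0\cN_k$. This is clear for $k=0$. If it holds for $k$, then by~\eqref{regular}
\begin{align*}
W_kU_k&\in\cN_0G_0\exp(\fu_k)\,U_k\exp(\fm_k)\\
&\subseteq\cN_0G_0\exp(\fu_k)\,G_0\exp(\fu_k^*)\exp(\fm_k)=\cN_0G_0\cN_{k+1},
\end{align*}
because $\cN_0G_0$ is a group containing $\exp\fu_k$. In particular, $W_N=RL$ with $R\in\cN_0$ and $L\in G_0\cN_N$.

Let $T_k$ be the component of $A^{(k)}$ in $\fn_k$, so that $S^2(A^{(k)})=2\|T_k\|_F^2$. The step annihilates the pivot component. Therefore
\[
T_{k+1}=U_k^*\,P_k(T_k)\,U_k,
\]
where $P_k$ is the orthogonal projection onto $\fm_k$. For arbitrary $U_k\in\mathcal U_k$, this recursion defines a linear map $T_0\mapsto T_N$ of norm at most $1$.

If the map preserves the norm of some $T_0$, then $P_k(T_k)=T_k$ for all $k$, and so $T_N=W_N^{-1}T_0W_N$. It follows that
\[
R^{-1}T_0R=LT_NL^{-1}\in\fn_0\cap\fn_N=\{0\}.
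\]
Thus the map has norm less than $1$. The norm is continuous on the compact set $\mathcal U_0\times\cdots\times\mathcal U_{N-1}$, and we take $\mu$ to be its maximum.
\end{proof}

Block Jacobi methods are the case where $G=GL_n(\mathbb C)$ and $\fa$ consists of the real matrices $\diag(z_1I_{n_1},\ldots,z_mI_{n_m})$. The walls are $z_i=z_j$, the chambers are the lists of block indices, and $S$ is the block off-norm. A unitary transformation in the blocks $i,j$ is regular if its diagonal block $U_{jj}$ is nonsingular. So Theorem~\ref{tm:lie} gives contraction under every convex ordering of the block pairs, provided that $\sigma_{\min}(U_{jj})\geq\nu>0$. This is the uniformly bounded cosine condition of Drma\v{c}~\cite{Drm}.

\subsection{The Forsythe--Henrici theorem for Cartan decompositions}

Now let $\fa$ be a maximal commutative subspace of $\fp$, so that $\fg_0\cap\fp=\fa$. Reducing $A\in\fp$ to $\fa$ by $K$ includes the eigenvalue problems for real symmetric, real skew-symmetric, complex Hermitian and quaternion Hermitian matrices, the singular value decomposition, and the Takagi factorization. The convex orderings correspond to the reduced words for the longest element of the Weyl group.

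Let $h\in\fa$ be a unit vector orthogonal to the wall $H$. Define the \emph{angle} $\phi\in[0,\pi/2]$ of a rotation $U$ in $H$ by
\[
\cos2\phi=\langle U^*hU,h\rangle .
\]
For the rotation~\eqref{rot} this gives $|\phi_k|$.

\begin{Corollary}\label{cor:lie}
Let $\fa$ be maximal. For every $A\in\fp$ and every wall there is a Jacobi step with $\phi\leq\pi/4$. If the ordering is convex and $\cos\phi_k\geq\nu>0$ for all $k$, then each sweep multiplies $S$ by at most a constant $\mu<1$ that does not depend on $A$, and $A^{(k)}$ converges to an element of $\fa$.
\end{Corollary}

\begin{proof}
Let $G^H$ be the centralizer of $H$ in $G$. Its Lie algebra is $\fg^H=\fg_0\oplus\fu\oplus\fu^*$, and its unitary elements are the rotations in $H$. The group $G^H$ is reductive, and all its roots have the kernel $H$. We use three standard facts about it~\cite[Chapter~VII]{Kna}.
\begin{itemize}
\item[(a)] Each Hermitian element of $\fg^H$ is conjugate by a rotation in $H$ to an element of $\fa$.
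\item[(b)] Some rotation $w$ in $H$ satisfies $w^*hw=-h$.
\item[(c)] With $P=G_0\exp(\fu^*)$ we have $P\cap K\subseteq G_0$, and the Bruhat decomposition is $G^H=P\cup\exp(\fu^*)wP$.
\end{itemize}

Apply (a) to the component of $A$ in $\fg^H$. This gives a rotation $U$ that performs a Jacobi step. The rotation $Uw$ performs one as well, with the opposite value of $\cos2\phi$. So one of the two angles is at most $\pi/4$.

Multiplying (c) by $w^{-1}$ gives $G^H=w^{-1}P\cup\exp(\fu)P$. Hence a rotation that is not regular lies in $w^{-1}G_0$ and has the angle $\pi/2$. The rotations with $\cos\phi\geq\nu$ therefore form a compact set of regular rotations, and Theorem~\ref{tm:lie} applies.

Finally, write the component of $A$ in $\fg^H$ as $Z+\lambda h+A_H$ with $Z\in H$. A step turns it into $Z+\lambda'h$, so $\lambda h+A_H=\lambda'UhU^*$. This gives $\lambda=\lambda'\cos2\phi$ and $\|A_H\|_F=|\lambda'|\sin2\phi$. Thus
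\[
|\lambda'-\lambda|=\|A_H\|_F\tan\phi\leq S(A)/\nu .
\]
The changes of the component in $\fa$ are summable, so $A^{(k)}$ converges.
\end{proof}

\section{An application to a Jacobi method for PGEP}\label{sec:pgep}

Consider the positive definite generalized eigenvalue problem (PGEP) $Ax=\lambda Bx$. Here $A$ is Hermitian, and $B$ is positive definite and scaled to have unit diagonal. One step of the Cholesky-Jacobi (CJ) method~\cite[Section~4]{HB} is
\[
A^{(k+1)}=Z_k^*A^{(k)}Z_k,\qquad B^{(k+1)}=Z_k^*B^{(k)}Z_k,\qquad Z_k=C_kJ_k .
\]
Let $b_k$ be the pivot element of $B^{(k)}$ and $\beta_k=(1-|b_k|^2)^{1/2}$. The matrix $C_k$ differs from the identity only in its pivot submatrix, and
\[
\hat C_k^{-1}=\begin{bmatrix}1&b_k\\0&\beta_k\end{bmatrix}\qquad\text{or}\qquad\hat C_k^{-1}=\begin{bmatrix}\beta_k&0\\\bar b_k&1\end{bmatrix}.
\]
Either choice is allowed below. The rotation $J_k$ has $|\phi_k|\leq\pi/4$ and annihilates the pivot element of $C_k^*A^{(k)}C_k$. Both pivot elements vanish after the step, and $B^{(k+1)}$ again has unit diagonal.

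Convergence under the generalized serial strategies is proved in~\cite[Theorem~4.1]{HB}, without a rate. That proof uses the monotonicity of $\det B^{(k)}$. We make this idea quantitative, for all FH-convergent orderings and in particular for the convex ones.

\begin{Theorem}\label{tm:CJ}
Let $\cO$ be FH-convergent. There is a constant $c$, depending only on $\cO$, with the following property. Let $\rho$ be the spectral radius of the pair $(A,B)$ and $0<\varepsilon\leq1/2$. Then the CJ method under $\cO$ satisfies
\[
S(B^{(k)})\leq\varepsilon,\quad S(A^{(k)})\leq\rho\varepsilon\qquad\text{for all }k\geq cN\Big(\log\frac1{\det B}+\log\frac1\varepsilon\Big).
\]
Moreover, $B^{(k)}\to I$, and $A^{(k)}$ converges to a diagonal matrix of the eigenvalues of $(A,B)$.
\end{Theorem}

\begin{proof}
Scale $A$ so that $\rho=1$, unless $A=0$. Then $\|B^{(k)}\|_F\leq\operatorname{tr}B^{(k)}=n$. Also $A^{(k)}=(B^{(k)})^{1/2}Y(B^{(k)})^{1/2}$ with $\|Y\|_2\leq1$, so $\|A^{(k)}\|_F\leq n$.

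Let $M$ stand for $A$ or $B$. We have $\|C_k^{-1}\|_2\leq\sqrt2$ and $\|C_k^{-1}-I\|_2\leq\sqrt2|b_k|$. The matrix $C_k^*M^{(k)}C_k$ has the same Frobenius norm as $M^{(k+1)}$. Hence
\begin{equation}\label{pert}
\|C_k^*M^{(k)}C_k-M^{(k)}\|_F\leq4n|b_k|.
\end{equation}
Since the pivot elements of $M^{(k+1)}$ vanish,
\begin{equation}\label{pertop}
\|\off(M^{(k+1)})-\cR(J_k)\off(M^{(k)})\|_F\leq4n|b_k|.
\end{equation}

Take $d$ and $\mu$ from Proposition~\ref{prop:FH}(ii) for $\nu=1/\sqrt2$, and group the steps into rounds of $d$ sweeps. Let $s_t(M)$ be the off-norm at the start of round $t$, and let $q_t^2$ be the sum of $|b_k|^2$ over that round. With $c_1=4n\sqrt{dN}$, relation~\eqref{pertop} gives
\begin{equation}\label{rec}
s_{t+1}(M)\leq\mu s_t(M)+c_1q_t .
\end{equation}
On the other hand, $S(B^{(k)})=\|B^{(k)}-I\|_F$, and rotations preserve the distance from $I$. So~\eqref{pert} gives $s_{t+1}(B)\geq s_t(B)-c_1q_t$. Together with~\eqref{rec}, this yields
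\[
s_t(B)\leq c_2q_t,\qquad c_2=2c_1/(1-\mu).
\]

Let $\delta_t$ be the value of $-\log\det B^{(k)}$ at the start of round $t$. By Hadamard's inequality $\delta_t\geq0$. Since $\det B^{(k+1)}=\det B^{(k)}/(1-|b_k|^2)$, we have $\delta_t-\delta_{t+1}\geq q_t^2$.

If $s_t(B)\leq1/2$, write the eigenvalues of the current $B^{(k)}$ as $1+x_r$. Then $\sum x_r=0$ and $|x_r|\leq1/2$, so
\[
\delta_t=\sum_r\big(x_r-\log(1+x_r)\big)\leq\sum_rx_r^2=s_t^2(B).
\]
Whatever the size of $s_t(B)$, we therefore have
\[
\delta_t-\delta_{t+1}\geq c_2^{-2}s_t^2(B)\geq c_2^{-2}\min\{1/4,\delta_t\}.
\]
Put $t_0=\lceil4c_2^2\delta_0\rceil$. It follows that
\[
q_t^2\leq\delta_t\leq\tfrac14(1-c_2^{-2})^{t-t_0},\qquad t\geq t_0 .
\]

Insert this into~\eqref{rec} and use $s_{t_0}(M)\leq n$. We get $s_t(M)\leq c_3\eta^{t-t_0}$ for $t\geq t_0$, where $c_3$ and $\eta<1$ depend only on $\cO$. By~\eqref{pertop}, the off-norm within round $t$ is at most $s_t(M)+c_1q_t$. This proves the bound on the number of steps, and also $B^{(k)}\to I$.

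By~\eqref{pert} and~\eqref{diagchange}, a diagonal element of $A^{(k)}$ changes in step $k$ by at most $S(A^{(k)})+8n|b_k|$. These numbers are summable, so $A^{(k)}$ converges to a diagonal matrix $\Lambda$. All pairs $(A^{(k)},B^{(k)})$ have the same eigenvalues, and hence so does their limit $(\Lambda,I)$.
\end{proof}

Since $B$ has unit diagonal, $\log(1/\det B)\leq n\log\kappa_2(B)$, where $\kappa_2$ is the spectral condition number. For a fixed FH-convergent ordering, the number of sweeps is therefore $O(\log(\kappa_2(B)/\varepsilon))$, with no dependence on the gaps between the eigenvalues.

\end{document}
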